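# Invariant kernels with few symmetries: rank bounds at fractional iterates of the logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large symmetry groups can make the rank of a degree $m$ polynomial kernel on $\mathbb R^d$ independent of $d$. For a small group $G$ of coordinate permutations, counting shows that the rank of the symmetrized kernel is at least of order $d^m/|G|$. We study what groups with at most $d^a$ elements can achieve. For $a\le m$, the counting bound is attained up to a factor $d^{o(1)}$. For every $a>m$, the rank can be made as small as a *fractional iterate of the logarithm* of $d$. For primitive groups and degrees above an absolute constant, we prove a lower bound of the same form, with a different iterate. For kernels on the Boolean cube, we prove two-sided bounds with no restriction on the type of permutation group: the least rank under groups of order at most $2^{ad}$ is exponential in $d$ for $a<1$, and lies between two fractional iterates of the exponential for $a>1$.

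## 1. Introduction

Symmetry lowers the rank of kernel matrices, and low rank helps both computation and estimation. Díaz, Drusvyatskiy, Kendrick, and Thomas [5] showed that invariant polynomial kernels on sets, graphs, and point clouds have rank bounded independently of the dimension. The groups in these examples have factorial size, so averaging a kernel over them directly is out of reach. This raises the question of how much rank reduction is possible with a group small enough to enumerate.

To fix notation, let $G\le\mathfrak S_d$ permute the coordinates of $V=\mathbb R^d$. A kernel $K$ is *$G$-invariant* if $K(gx,g'y)=K(x,y)$ for all $g,g'\in G$. By [5, Theorem 2.7], an invariant polynomial kernel of degree $m$ has rank at most
$$R_m(G):=\dim\mathbb R[V]_m^G,$$
the dimension of the space of invariant polynomials of degree at most $m$. The symmetrization of $(1+x^\top y)^m$ attains this value. Counting monomials, as in [5, Corollary 4.3], gives
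$$R_m(G)\ \ge\ \frac{d^m}{m!\,|G|}.\tag{1}$$
The authors of [5] conclude that rank stabilization requires at least about $d^m$ symmetries. This leaves open whether (1) is sharp, and what happens once $|G|$ passes $d^m$.

> *The exponent in (1) is optimal. Just beyond $|G|=d^m$, the rank can drop to a fractional iterate of $\log d$. For primitive groups of polynomial order and large enough fixed $m$, it cannot drop below that scale.*

### 1.1. Summary of results

We write $\exp^{[t]}$ for the $t$-fold iterate of $\exp$, defined for real $t$ in Section 2, and we put $\log^{[t]}=\exp^{[-t]}$. For example, applying $\log^{[1/2]}$ twice gives $\log$. For fixed $0<t<1$ and $C>1$, all large $d$ satisfy
$$\exp\big((\log\log d)^{C}\big)\ \le\ \log^{[t]}d\ \le\ \exp\big((\log d)^{1/C}\big).$$

**Small groups with low rank.** We begin with a construction that works in every large dimension.

**Theorem 1.1 (Upper bound).** *Fix $m\ge1$ and $a>0$. For all large $d$ there is a group $G\le\mathfrak S_d$ with $|G|\le d^a$ such that:*

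1. *if $a\le m$, then $R_m(G)=d^{\,m-a+o(1)}$;*
2. *if $a>m$, then $R_m(G)\le\log^{[\alpha]}d$, where $\alpha=\alpha(m,a)>0$.*

*If $a>m\ge3$, the group can be taken primitive for infinitely many $d$.*

Take $a=m+\varepsilon$ with $0<\varepsilon<1$, and apply (1) in degree $m+1$. The same group then has rank at most $\log^{[\alpha]}d$ in degree $m$, and at least $d^{1-\varepsilon}/(m+1)!$ in degree $m+1$. Such a jump can therefore occur at any prescribed degree.

**A lower bound on the same scale.** A transitive group is *primitive* if it preserves no nontrivial partition of the coordinates. The symmetric group on the entries of a vector, or on the possible edges of a graph with at least five vertices, is an example.

**Theorem 1.2 (Lower bound).** *There is an absolute constant $m_0$ with the following property. For every $a$ there is $\beta=\beta(a)<1$ such that, for all large $d$, every primitive group $G\le\mathfrak S_d$ with $|G|\le d^a$ satisfies*
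$$R_m(G)\ge\log^{[\beta]}d\qquad\text{for all }m\ge m_0.$$

Some restriction on the degree is needed: $\mathrm{PGL}_2(q)$ on the projective line has order below $d^3$ and $R_3=7$. Corollary 5.1 extends the theorem to groups whose chains of blocks have bounded length. We do not prove it for arbitrary permutation groups, and our exponents $\alpha$ and $\beta$ do not coincide.

**Kernels on binary data.** On the cube $\{0,1\}^d$, the largest rank of a $G$-invariant kernel of any degree is the number of $G$-orbits. Here we can treat all permutation groups.

**Theorem 1.3 (Boolean cube).** *Let $F_a(d)$ be the least number of orbits on $\{0,1\}^d$ of a group $G\le\mathfrak S_d$ with $|G|\le2^{ad}$.*

1. *If $0<a\le1$, then $F_a(d)=2^{(1-a+o(1))d}$.*
2. *If $a>1$, there are $0<\delta\le\gamma<1$, depending on $a$, such that for all large $d$,*
$$\exp^{[\delta]}d\le F_a(d)\le\exp^{[\gamma]}d.$$

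Fractional iterates arise as follows. We build groups in layers. Each layer essentially exponentiates both the dimension and the rank, at a summable cost in $\log|G|/\log d$. The dimension and the rank thus grow as two towers of exponentials with different starting values, and a fixed fractional iterate carries one tower to the other.

**Outline.** Section 2 collects preliminaries. Section 3 gives the constructions. Section 4 proves a lower bound for orbits of colorings and completes Theorem 1.3. Section 5 deduces Theorem 1.2. The proofs of the preliminary lemmas are in Appendix A. The lower bounds use results that rest on the classification of finite simple groups.

### 1.2. Related literature

*Gains from invariance.* The works [2, 15] measure the gain in sample complexity by the size of the group. Dimension-independent ranks were computed in [5] and used for size generalization in [16]. For the trade-off between group order and rank, we know of no earlier quantitative bound beyond (1).

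*Groups with few orbits on tuples.* By the theory of Cherlin and Hrushovski [3], a bound on the number of orbits on $4$-tuples bounds the number of orbits on tuples of every length. With (1), this shows that $R_4(G)\to\infty$ along groups of polynomial order. Theorem 1.1 shows how slow the divergence can be.

*Orbits on the power set.* Babai and Pyber [1] proved that $G$ has at least $2^{cd/t}$ orbits on the cube if it has no alternating composition factor of degree above $t\ge4$; see also [17]. When $|G|\le2^{ad}$, the parameter $t$ may have order $d/\log d$, and their bound is then polynomial in $d$. Theorem 1.3 gives the correct scale.

*Bases and distinguishing numbers.* The closest work in technique is that of Duyan, Halasi, and Maróti [7], who look for a single coloring or tuple with trivial stabilizer. We borrow their induction along minimal normal subgroups, their treatment of diagonally linked factors, and their staircase coloring [7, Lemma 2.6]. Lemma 4.1 is a counting version of [7, Theorem 2.8], and our affine case split follows theirs. Our task is different: we count orbits when there may be far too few colors to break all the symmetry.

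## 2. Orbits and fractional iterates

Write $\operatorname{orb}(G,Y)$ for the number of orbits of $G$ on $Y$. If $G$ acts on a set $\Omega$ of size $d$, put $o_m(G)=\operatorname{orb}(G,\Omega^m)$. Since $R_m(G)$ counts orbits of monomials [5, Lemma 2.8], we have
$$o_m(G)/m!\ \le\ R_m(G)\ \le\ (m+1)\,o_m(G).\tag{2}$$
We view elements of $[r]^X$ as colorings of $X$. Groups act on them by moving the points of $X$.

**Lemma 2.1 (Products and colorings).** *Let $G$ act on a disjoint union $\bigsqcup_{x\in X}\Delta_x$, permuting the parts. Let $r_x\le\operatorname{orb}(G_x,\Delta_x)$ be positive integers, constant on the orbits of $X$. Then*
$$\operatorname{orb}\Big(G,\prod_x\Delta_x\Big)\ge\operatorname{orb}\Big(G,\prod_x[r_x]\Big).$$
*If $H$ has $r$ orbits on $\Delta$, then $H\wr\mathfrak S_s$ has exactly $\binom{s+r-1}{s}$ orbits on $\Delta^s$.*

We define iterates through the generalized logarithm of Clenshaw and Olver [4]:
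$$\ell(x)=x\quad(0\le x\le1),\qquad \ell(x)=1+\ell(\log x)\quad(x\ge1).$$
Put $\exp^{[t]}x=\ell^{-1}(\ell(x)+t)$ whenever $\ell(x)+t\ge0$. Then $\exp^{[1]}=\exp$ and $\exp^{[s]}\circ\exp^{[t]}=\exp^{[s+t]}$.

**Lemma 2.2 (Growth of iterates).**

1. *Fix $t>0$, $C>1$, and an integer $j\ge0$. Then $\exp^{[t]}x\ge\exp^{[j]}(C\log^{[j]}x)$ for large $x$. If $t<1$, then also $\exp^{[t]}x\le\exp(x^{1/C})$ for large $x$.*
2. *Put $f_\delta(n)=\big(\exp^{[\delta]}(n^2)\big)^4$. There is $n_*$ such that $(\log f_\delta(n))/\sqrt n$ is nonincreasing on $[n_*,\infty)$ for every $\delta\in[0,1/2]$.*

## 3. The constructions

**Illustration 1.** Let $\mathfrak S_s$ permute the positions of words in $[k]^s$, where $s=k^8$. Here $d=k^s$, and the group has order at most $d^8$. The orbit of four words is determined by how often each of the $k^4$ possible columns occurs. Hence $o_4\le(s+1)^{k^4}=\exp((\log d)^{1/2+o(1)})$.

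We will iterate this example. The next lemma adapts one layer to an arbitrary dimension.

**Lemma 3.1 (One layer).** *Let $H\le\mathfrak S_k$, where $k\ge2$, satisfy $|H|\le k^{a'}$ and $o_m(H)=r$. Let $d\ge k$ and $s=\lfloor\log d/\log k\rfloor$. Then there is $G\le\mathfrak S_d$ with*
$$|G|\le d^{\,a'+\log s/\log k},\qquad o_m(G)\le(sk)^m\binom{s+2^mr}{s}.\tag{3}$$
*Suppose in addition that $m=1$, $k=2^j$, $d=2^n$, and that $H$ acts on $\{0,1\}^j$ by coordinate permutations. Then $G$ can be taken to act on $\{0,1\}^n$ by coordinate permutations.*

*Proof.* The group $H\wr\mathfrak S_s$ has order at most $k^{a's}s^s$, which gives the first bound. It acts on $([k]\cup\{*\})^s$. The words with exactly $i$ letters other than $*$ form an invariant set $W_i$ of size $w_i=\binom si k^i$.

We have $w_0=1$, $w_{i+1}\le sk\,w_i$, and $d<kw_s$. Greedy division, from $i=s$ downward, writes $d=\sum_i t_iw_i$ with $0\le t_i\le sk$. Let $G$ be the group induced on the disjoint union of $t_i$ copies of each $W_i$. This set embeds equivariantly in $[sk]\times([k]\cup\{*\})^s$. Since $H$ has at most $2^mr$ orbits on $([k]\cup\{*\})^m$, Lemma 2.1 gives the second bound.

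For the last claim, let $H\wr\mathfrak S_s$ act on $sj$ coordinates and fix the other $n-sj<j$. It has at most $k\binom{s+r-1}{s}$ orbits on the cube. ∎

### 3.1. Proof of Theorem 1.1

*The case $a\le m$.* Apply Lemma 3.1 with $H$ trivial and $k$ the least power of two that is at least $(\log d)^{1/a}$. For large $d$, we have $s\le k^a$ and $s=k^{a+o(1)}$. Thus $|G|\le d^a$, and
$$o_m(G)\le(sk)^m\big(e(1+2^m)k^m/s\big)^s\le d^{\,m-a+o(1)}.$$
Now use (1) and (2).

*The case $a>m$.* We may assume $a=m+2\varepsilon$ with $0<\varepsilon\le1$. Put $c_j=2^j/\varepsilon$, and let $v_*$ be large in terms of $m$ and $\varepsilon$. Given $d\ge e^{v_*}$, define
$$u_0=v_0/2,\qquad u_{j+1}=e^{u_j},\qquad v_{j+1}=e^{v_j},$$
where $v_0\in[v_*,e^{v_*})$ is chosen so that $v_h=d$ for some $h\ge1$. Induction gives
$$\log v_j\le u_j^{1/4},\qquad c_j\le u_j^{1/2}.\tag{4}$$
For $j<h$, let $d_j$ be the least power of two that is at least $v_j^{c_j}$, and put $d_h=d$. These numbers increase.

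Let $G_0\le\mathfrak S_{d_0}$ be the group from the first case with exponent $m$. Obtain $G_{j+1}\le\mathfrak S_{d_{j+1}}$ from $G_j$ by Lemma 3.1. The parameter used at this step satisfies
$$s_j\le\frac{2c_jv_j+1}{c_j\log v_j}\le v_j,\qquad\text{so}\qquad\frac{\log s_j}{\log d_j}\le\frac1{c_j}.$$
Since $\sum_j1/c_j=2\varepsilon$, we obtain $|G_h|\le d^a$.

We claim that $r_j:=o_m(G_j)\le u_j^{1/2}$. This holds for $j=0$ because $r_0=d_0^{o(1)}$ and $d_0\le2v_0^{1/\varepsilon}$. If it holds for $j$, then (3), (4), and $\binom{s+R}{s}\le(s+1)^R$ give
$$\log r_{j+1}\le(3mc_j+2^{m+1}r_j)\log v_j\le(3m+2^{m+1})u_j^{3/4}\le u_j/2.\tag{5}$$
This proves the claim, and so $R_m(G_h)\le u_h$. Finally,
$$\ell(d)-\ell(u_h)=\ell(v_0)-\ell(u_0)\ \ge\ \alpha:=\min_{v_*\le v\le e^{v_*}}\big(\ell(v)-\ell(v/2)\big)>0.$$
Hence $u_h\le\log^{[\alpha]}d$.

*Primitive examples.* Let $m\ge3$. Fix a large prime $p$, put $s=p^{m-2}$, and let $G_0=\mathrm{AGL}_1(p)\wr\mathfrak S_s$ act on $d_0=p^s$ points. Then $|G_0|\le d_0^m$. Since $o_m(\mathrm{AGL}_1(p))\le3s$, we have $r_0\le2^{4s}=d_0^{o(1)}$.

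Put $v_0=d_0^\varepsilon$ and define $u_j,v_j$ as before. Let $G_{j+1}=G_j\wr\mathfrak S_{\lfloor v_j\rfloor}$ act on $d_{j+1}=d_j^{\lfloor v_j\rfloor}$ points. These groups are primitive [6, Lemma 2.7A]. Induction gives $d_j\ge v_j^{c_j}$, so $|G_j|\le d_j^a$. The estimate (5) still holds by Lemma 2.1. Thus $R_m(G_j)\le u_j\le\log^{[\alpha]}d_j$, after decreasing $\alpha$ if necessary. ∎

The exponent $\alpha$ can be taken arbitrarily close to $1$ when $a$ is large. To see this, repeat the second case with $\varepsilon=1$, $G_0=\mathfrak S_{d_0}$, and $u_0=(\log v_0)^4$. The resulting group has order at most $d^{d_0+2}$, and $\ell(v_0)-\ell(u_0)\to1$ as $v_*\to\infty$. So $\beta$ in Theorem 1.2 must depend on $a$.

### 3.2. Upper bounds on the cube

Run the first two cases above with $m=1$ and with $2^d$ in place of $d$. Every intermediate degree is a power of two, so the last claim of Lemma 3.1 applies at each step. We obtain $F_a(d)\le2^{(1-a+o(1))d}$ for $a\le1$, which matches the bound $2^d/|G|$. For $a>1$, we obtain $F_a(d)\le\log^{[\alpha]}(2^d)\le\exp^{[1-\alpha]}d$.

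## 4. A lower bound for colorings

We first reduce orbit counting to a numerical recursion, and then bound that recursion from below. For a set $B$, write $P^B$ for the group induced on $B$ by its setwise stabilizer in $P$. We use that $|\operatorname{Aut}T|\le|T|^2$ for every finite simple group $T$, since $T$ is $2$-generated.

### 4.1. Reduction to a recursion

**Lemma 4.1 (Orbits of a minimal normal subgroup).** *There is an absolute constant $b_0$ with the following property. Let $N$ be a minimal normal subgroup of a permutation group $P$, and let $B$ be an $N$-orbit of size $b\ge b_0$. Then $|P^B|\le2^{b/2}$ or $N^B=\operatorname{Alt}(B)$.*

*Proof.* The centralizer of a transitive group is semiregular, so $|P^B|\le b\,|\operatorname{Aut}N^B|$. If $N$ is abelian, then $|N^B|=b$, and this bound is at most $b^{1+\log_2b}$.

Otherwise $N^B\cong T^j$ with $T$ nonabelian simple. Let $\mu$ be the least degree of a nontrivial action of $T$. Choose a minimal set of simple factors whose product is transitive, and let $i$ be its size. Adjoin these factors one at a time. By minimality each one enlarges the orbits, and hence multiplies their size by at least $\mu$. Thus $\mu^i\le b$.

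The remaining factors generate a semiregular group, so $j\le2\log_2b$. As $|\operatorname{Aut}N^B|\le|T|^{2j}j!$, we are done if $\log|T|=O(\sqrt b\log b)$. This holds if $\mu\le2\sqrt b$. It also holds if $T\not\cong A_\mu$, because a primitive group of degree $\mu$ not containing $A_\mu$ has order below $50\mu^{\sqrt\mu}$ [14].

In the remaining case $i=1$, and $A_\mu$ is transitive on $b<\mu^2/4$ points. For large $\mu$ this action is the natural one [6, Theorem 5.2A], and so $N^B=\operatorname{Alt}(B)$. ∎

Enlarge $b_0$ so that all $b\ge b_0$ and $r\ge2$ satisfy
$$r^{b/20}\ge\max\{rb^{10},r^{\sqrt b}\},\qquad \lceil r^{b/20}\rceil^2\le\frac{r^{h}}{h+1},\quad\text{where }h=\lfloor b/3\rfloor.\tag{6}$$

**Definition 4.2 (Admissible pairs).** Fix $c>0$, and consider pairs $(n,r)$ with $n\ge\log b_0$ real and $r\ge2$ an integer. A pair is *initial* if $\log r\ge cn^c$. It is *admissible* if it arises from initial pairs by finitely many of the following moves:

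- **(M1)** $(n,r)\mapsto\big(bn,\binom{b+r-1}{b}\big)$, for an integer $2\le b\le e^n$;
- **(M2)** $(n,r)\mapsto\big(bn,\lceil r^{b/20}\rceil\big)$, for an integer $b\ge b_0$;
- **(M3)** $(n_1,r_1),(n_2,r_2)\mapsto(n_1+n_2,\,r_1r_2)$.

One should think of a point that has weight $n$ and $r$ available colors. The restriction $b\le e^n$ is where the order of the group enters.

**Proposition 4.3 (Reduction).** *Let $P$ act on $X$. Label each $x\in X$ by an admissible pair $(n_x,r_x)$, constant on orbits, and suppose that $\Phi:=\sum_xn_x-2\log|P|>0$. Then some admissible pair $(n,r)$ satisfies $n\ge\Phi$ and $\operatorname{orb}(P,\prod_x[r_x])\ge r$.*

*Proof.* We use induction on $|X|$, and we may assume that $P$ is faithful. If $P=1$, combine all labels by (M3). Otherwise it suffices to shrink $X$ without decreasing $\Phi$ or increasing the number of orbits of colorings.

Let $N$ be a minimal normal subgroup. Let $Y$ be a $P$-orbit on which $N$ acts nontrivially, and hence faithfully. Let $(n,r)$ be its label, and let $B\subseteq Y$ be an $N$-orbit, of size $b\ge2$. To *contract* an invariant partition of $Y$ is to replace $Y$ by its set of parts. With the label given by (M1) or (M2), a contraction preserves $\sum_xn_x$.

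*Case 1: $b\le e^n$.* Contract the $N$-orbits and apply (M1). This is allowed by Lemma 2.1, since $P^B$ has at least $\binom{b+r-1}{b}$ orbits on $[r]^B$.

*Case 2: $b>e^n$ and $|P^B|\le2^{b/2}$.* Now $b\ge b_0$, and $P^B$ has at least $r^{b/2}$ orbits on $[r]^B$. Contract the $N$-orbits and apply (M2).

In the remaining cases, Lemma 4.1 shows that $N$ is a direct product of copies of $A_b$. Each $N$-orbit in $Y$ is moved by exactly one factor. Each factor moves the same number $t\ge1$ of these orbits.

*Case 3: $t\ge2$.* The points of $Y$ moved by one factor form a $b\times t$ grid. Its lines in one direction are $N$-orbits. Its lines in the other direction consist of points with the same stabilizer in that factor. The group $P$ permutes the grids and preserves both directions.

Call the lines in a direction of shortest length *columns*, and the others *rows*. Columns have length $b'=\min(b,t)\ge2$, and each grid has at least $b'$ of them. We contract the columns. If $b'\le e^n$, apply (M1) as in Case 1. Otherwise $b'\ge b_0$, and we justify (M2) by an encoding.

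Put $h=\lfloor b'/3\rfloor$ and $r'=\lceil r^{b'/20}\rceil$. Use the colors $0,\dots,r-1$, and let the *size* of a word be its number of nonzero letters. By (6), there is an injection $\iota$ from $[r']^2$ to the words of length $h$ having one fixed size $w\ge1$. Number the rows and columns of each grid. Given a coloring $\chi$ of the columns by $[r']$, color each grid as follows, completing every column with zeros:

- for $j\le h$, column $j$ begins with $j$ ones;
- for $j\le h$, column $h+j$ begins with $\iota(\chi(h+j),\chi(j))$, followed by $h+j$ ones;
- every column $y>2h$ begins with $\iota(\chi(y),\chi(y))$, followed by $h$ ones.

Colors outside $Y$ are unchanged. Suppose $g\in P$ carries the encoding of $\chi$ to that of $\chi'$. The columns above have sizes $j$, $w+h+j$, and $w+h$, so $g$ preserves the column numbers $1,\dots,2h$. The first $h$ columns then force $g$ to preserve the row numbers $1,\dots,h$. Hence $g$ preserves the words given by $\iota$, and it carries $\chi$ to $\chi'$. Inequivalent colorings therefore have inequivalent encodings.

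*Case 4: none of the previous cases applies to any choice of $Y$.* Then $t=1$. The map $y\mapsto N_y$ identifies $Y$ equivariantly with the set of subgroups of $N$ obtained by replacing one factor $A_b$ with a subgroup of index $b$. This set does not depend on $Y$. So if $N$ moves two $P$-orbits, they are isomorphic, and we merge them by (M3).

If $N$ moves only $Y$, delete $Y$ and replace $P$ by $P/N$. This does not decrease $\Phi$, because
$$\log|N|=\frac{|Y|}{b}\log\frac{b!}{2}\ \ge\ |Y|\log\frac be\ \ge\ \frac{n|Y|}{2}.\qquad∎$$

### 4.2. Solving the recursion

**Proposition 4.4 (Growth of admissible pairs).** *There are $\delta>0$ and $M$, depending only on $c$, such that every admissible pair with $n\ge M$ satisfies $r\ge f_\delta(n)\ge\exp^{[\delta]}n$.*

*Proof.* We improve the bound in three steps. Throughout, $(n',r')$ denotes the output of a move, and $n_1\ge n_2$ in (M3).

*Step 1: $r\to\infty$ as $n\to\infty$.* Every move strictly increases $r$, and $b\le r'$ in (M1) and (M2). By induction on $R$, admissible pairs with $r\le R$ have bounded $n$.

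*Step 2: $r\ge\kappa n^{10}$ for some $\kappa>0$.* Choose $M_1\ge1$ so that $n\ge M_1$ implies $r\ge2^{11}$. Choose $\kappa$ so that the claim holds for initial pairs and for pairs with $n\le40M_1e^{M_1}$. We use induction on the number of moves, and consider a move with $n'>40M_1e^{M_1}$.

In (M1), the input has $n\ge M_1$, and therefore
$$r'=r\prod_{j=2}^b\Big(1+\frac{r-1}{j}\Big)\ge r\prod_{j=2}^b\Big(\frac j{j-1}\Big)^{10}=rb^{10}.$$
In (M2), the same bound follows from (6). In (M3), we need $(1+n_2/n_1)^{10}\le r_2$. If $n_2\ge M_1$, this follows from $r_2\ge2^{11}$. Otherwise $n_2/n_1\le1/20$, and it follows from $r_2\ge2$.

*Step 3: the fractional iterate.* Choose $M\ge\max(n_*,10)$ so that $n\ge M$ implies $r\ge n^9$. By Lemma 2.2(1), we can choose $M'\ge2Me^M$ with
$$\log f_{1/2}(n)\le\min\{cn^c,\ n/(40M)\}\qquad\text{for }n\ge M'/2.\tag{7}$$
Since $f_0(n)=n^8$, there is $\delta\in(0,1/2]$ such that $f:=f_\delta$ satisfies $f(n)\le n^9$ on $[M,M']$. The assertion now holds on that interval and for initial pairs. We again use induction, and consider a move with $n'>M'$. Lemma 2.2(2) gives
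$$f(bn)\le f(n)^{\sqrt b}\qquad\text{for }n\ge M.\tag{8}$$

For (M2) with $n\ge M$, combine (6) and (8). For (M2) with $n<M$, we have $\log r'\ge b/40\ge n'/(40M)$, and (7) applies.

For (M3), we have $n_1\ge M'/2$. Since $(\log f(n))/n$ is nonincreasing on $[M,\infty)$,
$$\log f(n')\le\log f(n_1)+n_2\,\frac{\log f(n_1)}{n_1}.$$
The last term is at most $\log f(n_2)$ if $n_2\ge M$, and at most $1/40$ otherwise. Either way it is at most $\log r_2$.

For (M1), we have $n\ge M$. If $b\le\sqrt r$, then $r'\ge r^b/b^{b-1}\ge r^{(b+1)/2}\ge r^{\sqrt b}$, and (8) applies. If $b>\sqrt r$, then $r\ge10^9$ gives
$$r'\ge2^{\min(b,r-1)}\ge2^{\sqrt r}\ge\exp(4r^{1/4}).$$
Moreover $n'^2\le n^2e^{2n}\le e^{n^2}$. As $\exp^{[\delta]}$ commutes with $\exp$,
$$f(n')^{1/4}\le\exp^{[\delta]}\big(e^{n^2}\big)=\exp\big(f(n)^{1/4}\big)\le\exp(r^{1/4})\le r'^{\,1/4}.\qquad∎$$

**Theorem 4.5 (Orbits of colorings).** *For all $a,c>0$ there are $\delta>0$ and $\nu_0$ with the following property. Let $P$ act on a nonempty set $X$, and let $\nu\ge\nu_0$ and $r\ge2$ satisfy*
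$$\log|P|\le a\nu,\qquad\log r\ge c\,(\nu/|X|)^c.$$
*Then $\operatorname{orb}(P,[r]^X)\ge\exp^{[\delta]}\nu$.*

*Proof.* Put $n=\max\{\log b_0,(2a+1)\nu/|X|\}$. The pair $(n,r)$ is initial for a smaller constant depending only on $a$ and $c$. Give every point this label. Then $\Phi\ge\nu$, and Propositions 4.3 and 4.4 apply. ∎

Taking $r=2$ and $\nu=|X|=d$ completes the proof of Theorem 1.3.

## 5. Proof of Theorem 1.2 and consequences

Let $G$ be primitive on $\Omega$, with $|\Omega|=d$ and $|G|\le d^a$. Below, $C$ denotes absolute constants and $c$ denotes small positive constants depending on $a$. The word "bounded" means bounded in terms of $a$. We take $m_0$ to be a large absolute constant.

By (2), Lemma 2.2(1), and Theorem 4.5 with $\nu=\log d$, it suffices to find a $G$-set $X$ and $r\ge2$ with
$$o_{m_0}(G)\ge\operatorname{orb}(G,[r]^X),\qquad\log r\ge c\Big(\frac{\log d}{|X|}\Big)^c.\tag{9}$$

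Suppose that $\Omega=\Delta^X$ and that $G$ permutes the factors transitively; we allow $|X|=1$. Let $G_0$ be the group induced on one factor by its stabilizer. By Lemma 2.1, condition (9) follows from
$$\log o_{m_0}(G_0)\ge c(\log|\Delta|)^c.\tag{10}$$
This holds whenever $|\Delta|$ is bounded. It also holds, by counting, whenever $|G_0|\le|\Delta|^C$.

By the O'Nan–Scott theorem [12], one of the following occurs, with $T$ nonabelian simple:

- $G$ has a regular normal subgroup $T^s$;
- $\Omega=\Delta^s$ as above, $G_0$ is primitive of diagonal or almost simple type, and $G$ has socle $\operatorname{soc}(G_0)^s$;
- $G$ is affine.

In the first case, take $\Delta=T$. Then $|G_0|\le|T|\,|\operatorname{Aut}T|\le|\Delta|^3$, and we are done.

### 5.1. Diagonal type

Here the socle is $N=T^{ks}$, and its set $X$ of simple factors splits into $s$ classes of size $k\ge2$. We have $\Omega=N/N_o$, where $N_o$ is a product of full diagonal subgroups, one for each class. The stabilizer $G_o$ acts by conjugation. If $k\le4$, then $|G_0|\le|T|^{k+1}k!\le|\Delta|^4$. So assume $k\ge5$.

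Call an element of $N$ *sparse* if it is trivial on more than half of each class. Two sparse elements in the same coset of $N_o$ share a trivial coordinate in every class, so they are equal. Thus the sparse elements embed $G_o$-equivariantly in $\Omega$. Every element of $N$ is a product of three sparse ones. Hence
$$o_{10}(G)=\operatorname{orb}(G_o,\Omega^9)\ge\operatorname{orb}(G_o,N^3)\ge\operatorname{orb}\big(G,[\,|T|\,]^X\big).$$
The last step is Lemma 2.1, since $\operatorname{Aut}T$ has at least $|T|$ orbits on $T^3$. As $d\le|T|^{|X|}$, this proves (9).

### 5.2. Almost simple type

Let $T=\operatorname{soc}(G_0)$. Since $T^s\le G$, we have $|T|\le|\Delta|^a$. By Liebeck and Shalev [13, Theorem 1.3], $|G_0|\le|\Delta|^C$ unless $T=A_u$ acts on subsets or partitions, or $T$ is a classical group in a subspace action. The subspace actions are listed in [8, Section 3].

*Alternating groups.* For subsets, $u!/2\le2^{au}$ bounds $u$. For partitions into $k$ parts of size $t\ge2$, the inequality $u!/2\le k^{au}$ gives $k\ge(u/e)^{1/a}$. For any integer partition $\lambda$ of $k$, there are two members of $\Delta$ whose finest common coarsening has parts of sizes $t\lambda_i$. So $o_2(G_0)$ is at least the number of partitions of $k$, which is at least $e^{c\sqrt k}$. Since $\log|\Delta|\le u\log u$, (10) follows.

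*Classical groups.* Let $D=\mathbb F_q^u$ be the natural module. If $u\le8$, then $|G_0|\le q^C$ and $|\Delta|\ge\sqrt q$, so we are done. Assume $u>8$. Then $|T|\ge q^{u^2/4}$, and a subgroup of index at most two in $\operatorname{Aut}T$ is induced by $\mathrm{P\Gamma L}(D)$ [11, Theorem 2.1.4].

Suppose first that $\Delta$ consists of subspaces or pairs of subspaces. After dualizing if necessary, $\Delta$ maps onto a $T$-orbit $\Delta'$ of $k$-subspaces with $k\le u/2$, equivariantly for $G_0\cap\mathrm{P\Gamma L}(D)$. If there is a form, these subspaces are totally singular, nondegenerate, or nonsingular lines. We have $|\Delta|\le q^{2ku}$, and so $k\ge u/(8a)$.

Choose a subspace $W$ of dimension $w=\min(u,2k+10)$ containing a member of $\Delta'$, and take $W$ nondegenerate if there is a form. Then $w>8$ and $2k\le w\le12k$. The stabilizer orders in [11, §4.1], applied to the classical group of $W$, show that $W$ contains at least $q^{kw/C}$ members of $\Delta'$.

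Two tuples of subspaces of $W$ that are equivalent under $\Gamma\mathrm L(D)$ are also equivalent under $\Gamma\mathrm L(W)$: restrict the map to the span of the first tuple and extend it to $W$. Since $|\Gamma\mathrm L(W)|\le q^{w^2+1}$, a large absolute $m_0$ gives
$$o_{m_0}(G_0)\ge\tfrac12\,q^{m_0kw/C-w^2-1}\ge q^{w^2}\ge q^{cu^2}.$$
This proves (10).

In the last subspace action, $q$ is even and $\Delta$ is an orbit of quadratic forms polarizing to a given symplectic form. All forms with this polarization make up an affine space of size $q^u$, so $u$ is bounded. The orbit $\Delta$ fills at least a quarter of that space, so some line contains at least $q/4$ of its points. The ratio of three collinear points is invariant up to field automorphisms. Thus $o_3(G_0)\ge(q/4-2)/\log_2q$, and (10) follows.

### 5.3. Affine type

Now $G=U\rtimes H$, with $H$ irreducible on the $\mathbb F_p$-space $U$, and $o_{j+1}(G)=\operatorname{orb}(H,U^j)$. Write $U=\bigoplus_{y\in X}U_y$, where $H$ permutes the summands transitively and the stabilizer $H_x$ induces a primitive linear group $H_0$ on $U_x$.

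We use a theorem of Jaikin-Zapirain and Pyber [10, Proposition 5.7], in the form of [9, Theorems 3.1 and 3.2]:

> *There is an absolute constant $C$ such that, if $|H_0|>|U_x|^C$, then $H_0$ has a quasisimple normal subgroup $L$, alternating or classical, with $|H_0/L|\le|U_x|^5$. Moreover, $U_x$ is a direct sum of copies of the natural $L$-module $D$.*

For an alternating group, $D$ is the fully deleted permutation module. By (10), we may assume that the theorem applies and that $|L|>|U_x|^8$. Put $\mathbb F_q=\operatorname{End}_L(D)$ and $u=\dim D$. Then $U_x=D\otimes_{\mathbb F_q}E$, and $H_0$ acts by semilinear maps $g\otimes g'$. From $|L|\le q^{u^2}$, we get $u>8\dim E$.

**The group $L$ is alternating.** Let $L=A_\mu$. We may assume that $\mu$ is large, since otherwise $|U_x|$ is bounded. The inequality $|L|>|U_x|^8$ gives $|E|\le\mu$. We have $H_0\le\mathfrak S_\mu\times\mathrm{GL}(E)$, so $H$ embeds in $(\mathfrak S_\mu\times\mathrm{GL}(E))\wr\operatorname{Sym}(X)$.

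Thus $H$ acts on $Z=X\times[\mu]$ and on $\widetilde U=E^Z$. The module $U$ consists of the vectors of $\widetilde U$ with sum zero on each class $\{y\}\times[\mu]$, modulo those among them that are constant on each class. Call a sum-zero vector *sparse* if it vanishes on more than half of each class. As before, sparse vectors embed equivariantly in $U$.

Let $z'\wedge z''$ keep the entries where $z'$ and $z''$ agree, and be zero elsewhere. Suppose $z$ is supported on at most $\lceil\mu/3\rceil$ points of each class. Then $z=z'\wedge z''$ with $z',z''$ sparse: correct each class sum at one unused position for $z'$, and at another for $z''$. Every vector of $\widetilde U$ is a sum of three such vectors $z$. So $\widetilde U$ is an equivariant image of an invariant subset of $U^6$.

Choose $z_0\in\widetilde U$ in which the $i$th basis vector of $E$ occurs exactly $i$ times in each class, all other entries being zero. This is possible because $\dim E\le\log_2\mu$. Every element fixing $z_0$ has trivial $\mathrm{GL}(E)$-components. Therefore
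$$o_{13}(G)\ge\operatorname{orb}(H,\widetilde U^2)\ge\operatorname{orb}(H_{z_0},\widetilde U)\ge\operatorname{orb}\big(H,[\,|E|\,]^Z\big).$$
As $d\le|E|^{|Z|}$, this proves (9).

**The group $L$ is classical.** Let $S=L/Z(L)$, and let $A$ be its normalizer in $\mathrm{P\Gamma L}(D)$. Since $u>8$, the group $A$ embeds in $\operatorname{Aut}S$ with index at most two. Every nontrivial subgroup of $A$ normalized by $S$ contains $S$.

The action on the first tensor factor gives a homomorphism $\varphi:H_x\to A$ whose image contains $S$. Choose $J$ maximal among the subgroups $H_x\le J\le H$ to which $\varphi$ extends as a homomorphism into $A$. Fix such an extension, and put $B=Jx$ and $U_B=\bigoplus_{y\in B}U_y$.

We claim that $U_B\cong D\otimes E^B$, with $J$ acting by semilinear maps $g\otimes g''$. For each $y\in B$, pick $j_y\in J$ with $j_yx=y$. Pick also a semilinear map $g_y\otimes g'_y$ of $D\otimes E$ such that $g_y$ lifts $\varphi(j_y)$. Identify $U_y$ with $D\otimes E$ through $(g_y\otimes g'_y)j_y^{-1}$. If $j\in J$ and $jy=z$, then $j:U_y\to U_z$ has first tensor factor lifting
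$$\varphi(j_z)\,\varphi(j_z^{-1}jj_y)\,\varphi(j_y)^{-1}=\varphi(j).$$
This is independent of $y$, which proves the claim. Use coset representatives to carry these coordinates to all translates of $U_B$. Let $Q$ be the kernel of $H$ on $X'=H/J$.

*Case 1: $|B|\ge u^2$.* Let $v_1,\dots,v_u$ be a basis of $D$. Put $v_{u+1}=\sum_{i\le u}v_i$ and $v_{u+2}=v_1+\zeta v_2$, where $\zeta$ generates $\mathbb F_q^\times$. A semilinear map fixing all the lines $\langle v_i\rangle$ is a scalar.

Fix $0\ne\eta\in E$. Choose $z_0\in U$ having, in each translate of $B$, exactly $i$ components equal to $v_i\otimes\eta$, and all other components zero. This is possible because $\binom{u+3}2\le u^2$. The multiplicities force $H_{z_0}$ to act between components by maps in $1\otimes\mathrm{GL}(E)$. That group has at least $|U_x|$ orbits on $U_x^2$. Lemma 2.1 gives
$$o_4(G)\ge\operatorname{orb}(H_{z_0},U^2)\ge\operatorname{orb}\big(H,[\,|U_x|\,]^X\big),$$
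which proves (9).

In the other two cases $|B|<u^2$, and hence $\log|U_B|\le u^4\log q$.

*Case 2: $|B|<u^2$ and $\varphi(Q)\ne1$.* Then $\varphi(Q)\ge S$. Since $A/S$ is solvable, the last term $Q^\infty$ of the derived series of $Q$ maps onto $S$. Put $M=Q^\infty\cap\ker\varphi$.

The normalizer $J'=N_H(M)$ contains $J$, and its action on $Q^\infty/M\cong S$ extends $\varphi$ to a map $J'\to\operatorname{Aut}S$. The preimage of $A$ equals $J$, by maximality, so $[J':J]\le2$. Thus $M$ has at least $|X'|/2$ conjugates. They are distinct normal subgroups of $Q^\infty$ with quotient $S$, and so
$$|S|^{|X'|/2}\le|H|\le|U_B|^{a|X'|}.$$
It follows that $k:=\min(u,\dim E^B)\ge cu$.

Take $k$-dimensional subspaces $D_1\le D$ and $E_1\le E^B$. Suppose two tuples in $D_1\otimes E_1$ are related by a semilinear map $g\otimes g''$. Then they are related by such a map of $D_1\otimes E_1$: restrict to the smallest tensor product of subspaces containing the first tuple, and extend. There are at most $q^{2k^2+1}$ such maps. Hence $J$ has at least $q^{4k^2-2k^2-1}\ge q^{k^2}$ orbits on $U_B^4$. This proves (10) with $\Delta=U_B$.

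*Case 3: $|B|<u^2$ and $\varphi(Q)=1$.* Then $Q\ne H$. Let $N/Q$ be a minimal normal subgroup of $H/Q$, so that $N\not\le J$. If $\varphi(N\cap J)=1$, then $\varphi$ extends to $NJ$, contrary to maximality. Thus $S$ is a composition factor of the point stabilizer $(N\cap J)/Q$. Consequently $N/Q$ is a power of a nonabelian simple group $T$ that has $S$ as a section.

Let $B'$ be an $N$-orbit in $X'$, of size $b$. Then $b!\ge|T|\ge|S|\ge q^{u^2/4}$, and so $\log|U_B|\le Cb^4$. If $b<b_0$, then $|U_B|$ is bounded and we are done. Otherwise $N^{B'}\ne\operatorname{Alt}(B')$, because $S$ is not an alternating group. Lemma 4.1 now gives $|H^{B'}|\le2^{b/2}$.

Let $\Delta$ be the sum of the $b$ translates of $U_B$ indexed by $B'$. Recording which summands of a vector are nonzero gives $o_2(G_0)\ge2^{b/2}$. Since $\log|\Delta|\le Cb^5$, (10) holds. This completes the proof of Theorem 1.2. ∎

### 5.4. Beyond primitive groups

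**Corollary 5.1 (Short chains of blocks).** *Fix $a$ and $t$. There is $\beta<1$ such that the following holds for all large $d$. If $G\le\mathfrak S_d$ has $|G|\le d^a$, and every chain of blocks in every orbit has length at most $t$, then $R_m(G)\ge\log^{[\beta]}d$ for all $m\ge m_0$.*

*Proof.* If $G$ has at least $\sqrt d$ orbits, the bound is immediate. Otherwise some orbit has at least $\sqrt d$ points. A maximal chain of blocks in it has consecutive members $B'\subset B$ with $d':=|B|/|B'|\ge d^{1/(2t)}$.

The stabilizer of $B$ acts primitively on the $d'$ translates of $B'$ inside $B$. The induced group has order at most $(d')^{2at}$, and at most $o_{m_0}(G)$ orbits on $m_0$-tuples. Apply Theorem 1.2 and (2), and use Lemma 2.2(1) to absorb the losses into $\beta$. ∎

## 6. Conclusion

The counting bound of [5] has the optimal exponent for all group orders up to $d^m$. Slightly larger groups already reduce the rank to a fractional iterate of the logarithm. For primitive groups of polynomial order and $m\ge m_0$, this scale cannot be improved, and on the Boolean cube the corresponding statement holds for all permutation groups.

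Three questions remain open: whether Theorem 1.2 holds for all permutation groups, whether one can take $m_0=4$, and what the optimal fractional exponents are.

## Appendix A. Proofs from Section 2

### A.1. Proof of Lemma 2.1

The $G$-orbits of $\bigsqcup_x\Delta_x$ lying over one orbit of $X$ meet each corresponding $\Delta_x$ in its $G_x$-orbits. Number them. Replacing each coordinate by the number of its orbit is an equivariant surjection onto the colorings that use $\operatorname{orb}(G_x,\Delta_x)$ colors at $x$. Using fewer colors cannot increase the number of orbits, which proves the inequality.

For $H\wr\mathfrak S_s$, two words are equivalent exactly when their letters give the same multiset of $H$-orbits. There are $\binom{s+r-1}{s}$ such multisets. ∎

### A.2. Proof of Lemma 2.2

The function $\ell$ is continuously differentiable, with $\ell'=1$ on $[0,1]$ and $x\ell'(x)=\ell'(\log x)$ for $x\ge1$. By induction, $\ell'$ is nonincreasing, and it tends to zero. The same then holds for $x\ell'(x)$ on $[1,\infty)$.

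For (1), put $y=\log^{[j]}x$. Then
$$\ell\big(\exp^{[j]}(Cy)\big)-\ell(x)=\ell(Cy)-\ell(y)\le y\ell'(y)\log C\longrightarrow0,$$
which gives the first claim. Inverting its case $j=1$ gives $\log^{[1-t]}x\le x^{1/C}$ for large $x$. Exponentiating gives the second claim.

For (2), put $z=2\log n$ and $w=\log^{[1-\delta]}z$, so that $\log\log f_\delta(n)=\log4+w$. For large $n$ we have $1\le w\le z$ and, uniformly in $\delta\in[0,1/2]$,
$$\frac{dw}{dz}=\frac{\ell'(z)}{\ell'(w)}\le\frac wz\le\frac{\log^{[1/2]}z}{z}\le\frac14.$$
Since $\log\sqrt n=z/4$, the claim follows. ∎
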